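# Sampling two-stage equilibrium problems with one aggregate and many followers: a cubic law in the condition number

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many scenarios sample average approximation needs before all its Nash stationary points are $\epsilon$-stationary for a two-stage stochastic equilibrium problem with equilibrium constraints. The data are smooth with uniform bounds. The second stage is strongly monotone with condition number $\kappa$, and each follower has a bounded number of linear constraints. Suppose that the $m$ leader variables reach the followers through one linear aggregate. Then, up to logarithmic factors, order $m\kappa^3/\epsilon^2$ scenarios suffice for every distribution and every number of followers, and this many are needed in the worst case. For a potential second stage the order is $m\kappa^{3/2}/\epsilon^2$. With two aggregates, the worst-case sample size grows at least linearly in the number of followers, even when $\kappa=9$.

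**Keywords:** stochastic equilibrium problem with equilibrium constraints; sample average approximation; Nash stationary point; parametric variational inequality

**AMS Subject Classifications:** 90C15; 90C31; 90C33; 91A65

## 1. Introduction

Zhang and Xu [19] formulated the two-stage stochastic equilibrium problem with equilibrium constraints (SEPEC) and studied its sample average approximation (SAA). The leaders' costs are nonsmooth and nonconvex, so a solver usually returns a Nash stationary point in the sense of Hu and Ralph [9]. Zhang and Xu analysed such points through uniform convergence of Clarke subdifferentials. Under Clarke regularity and a calmness condition, they gave an error probability of the form $\hat c(\epsilon)e^{-\hat\beta(\epsilon)N}$ and concluded that a moderate sample size $N$ should suffice. That conclusion depends on the two unspecified constants. In particular, it leaves open whether a market with more followers needs more scenarios.

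We first recall what is known. Shapiro and Xu [14] proved a uniform law of large numbers for enlarged subdifferentials. Tian and Royset [16] showed that the law can fail without enlargement. Davis and Drusvyatskiy [3] obtained rates for weakly convex integrands, and Ruan [13] did so for convex composite ones. Both classes exclude the concave kinks that equilibrium constraints create. The closest result is the recent theorem of Tian and Royset [17]. It gives uniform convergence of subdifferentials at rate $O_P(N^{-1/2})$ for uniformly definable integrands, without regularity. Its constant is not explicit and depends on a Vapnik–Chervonenkis dimension, and hence on the size of the formula defining the second stage.

There is reason to expect such a dependence. Even with one parameter, the solution path of a linear or quadratic program can have exponentially many pieces [6,10,12]. Short approximate paths exist [10], but they approximate objective values, whereas stationarity concerns derivatives. Error bounds for derivatives, such as those in [7], involve the distance to the nearest kink.

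In this article we show that strong monotonicity limits the number of *substantial* changes of the derivative, in any dimension. Let $\kappa$ be the condition number of the second stage. Put $\chi=\kappa$ in general, and $\chi=\sqrt\kappa$ if the second stage has a potential. We assume smooth data with uniform bounds, and polyhedral follower sets with a bounded number of faces. Under these assumptions we prove the following.

1. Along a bounded parameter segment, the derivative of the second-stage equilibrium is almost everywhere within $\epsilon$ of a step function. The logarithm of the number of steps is at most of order $\chi^3$, up to logarithmic factors, whatever the number of followers (Theorem 3.1).
2. If the leaders act on the followers through one linear aggregate, then order $m\chi^3/\epsilon^2$ scenarios, up to logarithmic factors, approximate the subdifferentials uniformly within $\epsilon$ (Theorem 4.1). Neither Clarke regularity nor a density is required.
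3. The exponent 3 cannot be lowered. With two aggregates, the worst-case sample size is at least linear in the number of followers. In both cases, smaller samples produce spurious local Nash equilibria (Theorem 4.2).

Section 2 describes the model. Section 3 proves the deterministic bound. Section 4 applies it to SAA and gives the lower bounds. Section 5 concludes.

Throughout, $\|\cdot\|$ is the Euclidean or operator norm, $\partial$ is the Clarke subdifferential [2], $d(x,D)$ is the distance from a point to a set, and $\mathbb H$ is the Hausdorff distance. The *oscillation* of a map on a set is the diameter of its image. Intervals in a partition may be single points. The letter $C$ denotes absolute constants that may change from line to line.

## 2. The model

Leader $i\in\{1,\dots,M\}$ chooses $x_i$ in a nonempty compact convex set $X_i\subset\mathbb R^{m_i}$. Let $X=\prod_iX_i$ and $m=\sum_im_i$, and let $U\supset X$ be open and convex. In scenario $\xi$, the decisions $y=(y_1,\dots,y_K)$ of the $K$ followers solve

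$$0\in H(u,y,\xi)+\mathcal N_Q(y),\qquad u=a(\xi)^Tx,\qquad Q=Q_1\times\dots\times Q_K, \tag{1}$$

where $\mathcal N_Q$ is the normal cone. We call the scalar $u$ the *aggregate* and denote the solution by $y(u,\xi)$. Leader $i$ minimizes

$$\vartheta_i(x)=\mathbb E[v_i(x,\xi)],\qquad v_i(x,\xi)=f_i\big(x,y(a(\xi)^Tx,\xi),\xi\big),$$

over $x_i\in X_i$. All data are measurable in $\xi$, and the expectations are finite on $U$. Define

$$\operatorname{res}(x)=\max_i\,d\big(0,\partial_{x_i}\vartheta_i(x)+\mathcal N_{X_i}(x_i)\big).$$

A point $x\in X$ is *Nash-C-stationary* if $\operatorname{res}(x)=0$. Every local Nash equilibrium has this property.

**Assumption 2.1** *There are constants $F,\kappa\ge1$ and $A\ge\max\{2F\kappa,m\}$ such that the following hold for every $\xi$.*

*(a) Each $Q_j$ is a nonempty polyhedron with at most $F$ nonempty faces.*

*(b) The map $H(\cdot,\cdot,\xi)$ is continuously differentiable near $\mathbb R\times Q$. On this set, $J=\nabla_yH$ satisfies $v^TJv\ge\|v\|^2$ for all $v$, and $\|J\|\le\kappa$. Moreover, $\|\nabla_uH\|\le A$ and $\nabla H$ is $A$-Lipschitz.*

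*(c) Each $f_i(\cdot,\cdot,\xi)$ has an $A$-Lipschitz gradient on $U\times Q$. For $x\in U$, the norms of $x$, of $a(\xi)$ and of $\nabla_yf_i$ at the second-stage equilibrium are at most $A$.*

*(d) Each $v_i(\cdot,\xi)$ is $1$-Lipschitz on $U$.*

By (b), problem (1) has a unique solution, which is $A$-Lipschitz in $u$ [5, Theorem 2.3.3]. We speak of the *potential case* if every $J$ is symmetric. We then set $\chi=\sqrt\kappa$, and otherwise $\chi=\kappa$. In either case,

$$\|v\|^2+\chi^{-2}\|Jv\|^2\le2\,v^TJv. \tag{2}$$

Indeed, $\|Jv\|^2\le\kappa^2\|v\|^2$ always holds, and $\|Jv\|^2\le\kappa\,v^TJv$ when $J$ is symmetric.

### 2.1. *A discussion of the assumptions*

The constants $1$ in (b) and (d) are normalizations of $H$ and of the costs. A follower with $r$ linear inequalities has at most $2^r$ faces. The constant $A$ enters our bounds only through its logarithm. The number $K$ does not enter at all, although in a particular family of models $\kappa$ or $A$ may grow with it.

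A single aggregate occurs when followers react to the leaders' total supply, as in the multiple-leader Stackelberg model of DeMiguel and Xu [4]. Random weights $a(\xi)$ can represent plant availability. The structure also arises when a smooth model is restricted to a line, for example when one leader sets a fare or tax rate and the rivals' decisions are fixed. No aggregative structure is imposed on the interaction among the followers.

## 3. Variation of the second-stage equilibrium

In this section we fix $\xi$ and omit it. We study curves in the graph of $\mathcal N_Q$.

For pairs $p=(y,\nu)$ and $p'=(y',\nu')$, put

$$q(p)=y^T\nu,\qquad B(p,p')=\tfrac12(y^T\nu'+y'^T\nu).$$

Then $|2B(p,p')|\le\|p\|\|p'\|$. A subscript $j$ denotes the block $(y_j,\nu_j)$, so that $q(p)=\sum_jq(p_j)$.

Let $z=(y,\nu)$ map a compact interval $I$ into the graph of $\mathcal N_Q$. Write

$$\sigma(s,t)=\frac{z(t)-z(s)}{t-s}$$

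for its difference quotients. We call $z$ *$\tau$-admissible* if it is $1$-Lipschitz and

$$\|p\|^2\le-2\chi q(p)+\tau \tag{3}$$

whenever $p$ is a difference of two points in the closed convex hull of these quotients. Restriction to a subinterval and reversal of the parameter preserve this property.

Let $G_j(t)$ be the face of $Q_j$ whose relative interior contains $y_j(t)$. For a face $G$ with direction space $V$, let $\Pi_G$ be the orthogonal projection onto $V^\perp\times V$. Let $\Pi(t)$ act as $\Pi_{G_j(t)}$ on block $j$. We use three elementary facts.

- **(N1)** $q(\sigma_j(s,t))\ge0$, because $\mathcal N_{Q_j}$ is monotone.
- **(N2)** If $G_j(s)=G_j(t)=G$, then $\sigma_j(s,t)\in V\times V^\perp$. Hence $\Pi_G\sigma_j(s,t)=0$ and $q(\sigma_j(s,t))=0$.
- **(N3)** $|q(p)|\le\|p\|\,\|\Pi(t)p\|$, because $q$ vanishes on both the kernel and the range of $\Pi(t)$.

Let $T$ consist of the interior points $t$ at which $z$ is differentiable and which are not isolated in $\{s:G_j(s)=G_j(t)\text{ for all }j\}$. This set has full measure, and (N2) gives $\Pi(t)z'(t)=0$ on it. We regard $z'$ as defined on $T$.

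An *$\eta$-jump* of a map $\phi$ is a pair $s<s'$ in its domain with $\|\phi(s)-\phi(s')\|>\eta$. Jumps are *disjoint* if the intervals $(s,s')$ are disjoint. If $\phi$ has fewer than $n$ disjoint $\eta$-jumps, then the line splits into at most $n$ intervals on which $\phi$ has oscillation at most $\eta$. To obtain them, take the level sets of the function assigning to $t$ the largest number of disjoint $\eta$-jumps in $(-\infty,t]$. Conversely, such a partition allows at most $n-1$ disjoint $\eta$-jumps.

We first bound the variation of difference quotients with one endpoint fixed. This step contributes one power of $\chi$.

**Lemma 3.1** *Let $0<\delta\le1$, let $z$ be $\tau$-admissible with $\tau\le\delta^2/128$, and let $r\in I$. Then $I\cap(r,\infty)$ splits into at most $\exp(CF\chi\log^2(2/\delta))$ intervals on each of which $g(t)=\sigma(r,t)$ has oscillation at most $\delta$.*

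*Proof* Take $r=0$. Let $S$ be an interval on which $g$ has oscillation at most $\omega\in[\delta,2]$. We show that $S$ contains at most $e^{CF\chi}(2/\delta)^C$ disjoint $\omega/2$-jumps. Halving $\omega$ repeatedly, starting from $\omega=2$, then proves the lemma.

Let $\ell$ be the least even integer with $\ell\ge\max\{3\delta^{-2},2\exp(2^{16}F\chi)\}$. Put $n=\ell^2$ and $Z=2^{14}n\chi\delta^{-2}$. For $s<t$,

$$\|g(t)-g(s)\|=(1-s/t)\,\|\sigma(s,t)-g(s)\|\le2\log(t/s).$$

Every $\omega/2$-jump therefore has logarithmic length at least $\delta/4$.

Suppose there are $n(1+\lceil4\delta^{-1}\log Z\rceil)$ disjoint jumps. We can retain $n$ of them that are separated by factors of at least $Z$. Choosing one endpoint from each in turn gives points $t_1,\dots,t_n$ whose values $g_i=g(t_i)$ satisfy

$$t_{i+1}\ge Zt_i,\qquad \|g_{i+1}-g_i\|\ge\omega/4.$$

Let $\mathcal E$ be the set of pairs $(i,k)$ with $0<k-i\le\ell$ and $\|g_i-g_k\|\ge\omega/8$. Of any two consecutive values of $k$, at least one satisfies the last inequality. Hence

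$$\sum_{(i,k)\in\mathcal E}\frac1{k-i}\ge\frac n4\log\frac\ell2. \tag{4}$$

By (3), every pair in $\mathcal E$ satisfies $-q(g_i-g_k)\ge\omega^2/(256\chi)$.

Fix a follower $j$, and write $g_{ij}$ for block $j$ of $g_i$. Call an index $\mu$ *new* if the face $G_j(t_\mu)$ has not occurred at a smaller index. There are at most $F$ new indices. By (N1), we always have

$$-q(g_{ij}-g_{kj})\le2B(g_{ij},g_{kj})\le\|g_{ij}\|\|g_{kj}\|.$$

If $[i,k]$ contains no new index, a much smaller bound holds. In this case $G_j(t_k)=G_j(t_\mu)$ for some $\mu<i$. Put

$$p=\sigma_j(t_\mu,t_i),\qquad p'=\sigma_j(t_\mu,t_k),\qquad \lambda=\frac{t_i-t_\mu}{t_k-t_\mu}\in(0,1).$$

By (N2), $q(p')=0$. By (N1), $q(p)\ge0$ and $q(\lambda p-p')\ge0$. Thus $2B(p,p')\le\lambda q(p)\le q(p)$, which gives $q(p-p')\ge0$.

Let $\alpha_j=\max_l\|g_{lj}\|$. The identity

$$p-g_{ij}=\frac{t_\mu}{t_i-t_\mu}(g_{ij}-g_{\mu j})$$

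shows that $\|p-g_{ij}\|\le4\alpha_j/Z$. Likewise, $\|p'-g_{kj}\|\le4\alpha_j/Z$. Consequently,

$$-q(g_{ij}-g_{kj})\le32\alpha_j^2/Z.$$

Since $\sum_j\alpha_j^2\le n$, these small bounds add up to at most $\omega^2/(512\chi)$. For every $(i,k)\in\mathcal E$ we obtain

$$\frac{\omega^2}{512\chi}\le\sum_j\ \sum_{\substack{\mu\in[i,k]\\ \mu\text{ new for }j}}\|g_{ij}\|\|g_{kj}\|. \tag{5}$$

Hilbert's inequality [8] states that $\sum_{a,b\ge0}x_ax'_b/(a+b+1)\le\pi\|x\|\|x'\|$. For fixed $j$ and $\mu$, it gives

$$\sum_{\substack{i\le\mu\le k\\0<k-i\le\ell}}\frac{\|g_{ij}\|\|g_{kj}\|}{k-i}
\le2\pi\sum_{|i-\mu|\le\ell}\|g_{ij}\|^2
\le4\pi\Big(3\ell\|g_{1j}\|^2+\sum_{i=1}^n\|g_{ij}-g_{1j}\|^2\Big).$$

Divide (5) by $k-i$, sum over $\mathcal E$, and use (4). Since $3\ell\le n\omega^2$,

$$\frac{n\omega^2}{2048\chi}\log\frac\ell2\le4\pi F(3\ell+n\omega^2)\le8\pi Fn\omega^2.$$

This contradicts the choice of $\ell$. ■

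The next lemma combines this bound with a semi-separated pair, a standard device in computational geometry [18].

**Lemma 3.2** *Under the hypotheses of Lemma 3.1, there is an integer $P\le\exp(CF\chi\log^2(2/\delta))$ with the following property. Any family of $Pn$ nondegenerate closed subintervals of $I$ with disjoint interiors contains two subfamilies, each of size $n$ and at positive distance from each other, such that*

$$\|\sigma(s,t)-\sigma^*\|\le2\delta$$

*for all endpoints $s$ from the first and $t$ from the second. Here $\sigma^*$ is a difference quotient over a subinterval of the convex hull of the original family.*

*Proof* Let $P_0$ be an integer bound from Lemma 3.1. Put $b=\lceil2/\delta\rceil$ and $P=2P_0(2b+2)$. Divide the family into $2b+2$ consecutive groups of size $2P_0n$.

Choose the group with the shortest convex hull, of length $\lambda$. At least $b+1$ groups lie on one side of it, say the right. The last group is then at distance at least $b\lambda$ from it. Let $r$ be the right endpoint of the chosen group. For $s$ in that group and $t$ in the last one,

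$$\|\sigma(s,t)-\sigma(r,t)\|\le\frac{2(r-s)}{t-s}\le\delta.$$

Apply Lemma 3.1 at $r$. Fewer than $P_0$ intervals of the last group have their endpoints in different parts of the partition. Some part therefore contains $n$ of its intervals. Take these as the second subfamily, and any $n$ intervals of the chosen group as the first. Finally, let $\sigma^*=\sigma(r,t)$ for any endpoint $t$ of the second subfamily. ■

We now pass from difference quotients to derivatives. An average of about $\chi^2$ suitably chosen quotients turns out to be close to the derivative. This supplies the other two powers of $\chi$.

**Proposition 3.1** *Let $0<\epsilon\le1$, $\theta=\epsilon/(100\chi)$ and $\delta=\theta^2/(3\sqrt F)$. If $z$ is $\tau$-admissible with $\tau\le\delta^2/128$, then $I$ splits into at most*

$$\exp\big(CF\chi^3\log^4(2F\chi/\epsilon)\big)$$

*intervals on each of which $z'$ has oscillation at most $\epsilon$.*

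*Proof* Put $\beta=0.97$, let $h$ be the least integer with $F\beta^h\le\theta^2$, and set $L=\lceil10^4\chi^2h\rceil$. Take $P$ from Lemma 3.2.

Let $S$ be an interval on which $z'$ has oscillation at most $\omega\in[\epsilon,2]$. We claim that $S$ contains fewer than $P^L$ disjoint $\omega/2$-jumps. The proposition follows from the claim after at most $\lceil\log_2(2/\epsilon)\rceil$ halvings.

Suppose the claim fails. Repeated use of Lemma 3.2 gives a complete binary tree of depth $L$. Its leaves are jumps, and each internal node carries a quotient $\sigma^*$.

Choose a leaf uniformly at random, and let $t$ be its left endpoint. Let $\mathcal F_n$ be generated by the first $n$ branchings, and let $\sigma_n$ be the quotient at the node of depth $n$. Thus $\sigma_n$ is $\mathcal F_n$-measurable. Since it is an average of $z'$ over part of $S$,

$$\|\Pi(t)\sigma_n\|=\|\Pi(t)(\sigma_n-z'(t))\|\le\omega. \tag{6}$$

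For a follower $j$ and a face $G$, put $w_n=\operatorname{Prob}(G_j(t)=G\mid\mathcal F_n)$. The two possible values of $w_{n+1}$ are $w_n(1\pm\gamma)$ with $\gamma\in[0,1]$, where we take $\gamma=0$ if $w_n=0$. Call level $n$ *unbalanced* for $(j,G)$ if $\gamma>1/2$. This event belongs to $\mathcal F_n$.

The process $\sqrt{w_n}$ is a supermartingale. At an unbalanced level its conditional mean is multiplied by at most

$$\tfrac12\big(\sqrt{3/2}+\sqrt{1/2}\big)<\beta.$$

Let $k_n(j,G)$ count the unbalanced levels in $\{n,\dots,L-1\}$. Because $w_L$ is the indicator of $G_j(t)=G$, we get

$$\mathbb E\big[\beta^{-k_n(j,G)}\mathbf 1_{\{G_j(t)=G\}}\mid\mathcal F_n\big]\le1. \tag{7}$$

Write $\Pi(t)\sigma_n=e_n^1+e_n^2+e_n^3$ by assigning each block $j$ as follows, with $G=G_j(t)$:

- to $e_n^1$ if level $n$ is unbalanced and $k_n(j,G)\le h$;
- to $e_n^2$ if level $n$ is unbalanced and $k_n(j,G)>h$;
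- to $e_n^3$ if level $n$ is balanced.

Each block is assigned to $e_n^1$ for at most $h$ values of $n$. The Cauchy–Schwarz inequality and (6) give

$$\Big\|\sum_{n<L}e_n^1\Big\|^2\le h\sum_{n<L}\|e_n^1\|^2\le hL\omega^2.$$

By (7), the conditional probability given $\mathcal F_n$ that a block is assigned to $e_n^2$ is at most $F\beta^h$. Since $\|\sigma_n\|\le1$,

$$\mathbb E\|e_n^2\|^2\le F\beta^h\le\theta^2.$$

To bound $e_n^3$, condition on $\mathcal F_n$. Let $s,s'$ be the left endpoints of independent uniform leaves below the two children of the current node. If the level is balanced for $(j,G)$, the event $G_j(s)=G_j(s')=G$ has probability at least $\frac34w_n^2$. On this event, (N2) gives

$$\|\Pi_G\sigma_{nj}\|\le\|\sigma_{nj}-\sigma_j(s,s')\|.$$

Summing over the balanced pairs and using Lemma 3.2, we find

$$\sum_{(j,G)\text{ balanced}}w_n^2\|\Pi_G\sigma_{nj}\|^2\le\tfrac{16}3\delta^2.$$

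We also have $\sum_{j,G}\|\Pi_G\sigma_{nj}\|^2\le F$. By Cauchy–Schwarz,

$$\mathbb E\big[\|e_n^3\|^2\mid\mathcal F_n\big]
=\sum_{(j,G)\text{ balanced}}w_n\|\Pi_G\sigma_{nj}\|^2
\le3\delta\sqrt F=\theta^2.$$

For $\bar\sigma=L^{-1}\sum_{n<L}\sigma_n$, the three estimates yield

$$\mathbb E\|\Pi(t)\bar\sigma\|\le\omega\sqrt{h/L}+2\theta\le\frac{3\omega}{100\chi}.$$

Apply (3) and (N3) to $p=\bar\sigma-z'(t)$. They give $\|p\|^2\le2\chi\|p\|\|\Pi(t)\bar\sigma\|+\tau$, and therefore

$$\mathbb E\|\bar\sigma-z'(t)\|\le2\chi\,\mathbb E\|\Pi(t)\bar\sigma\|+\sqrt\tau\le0.07\,\omega.$$

The same argument applies to the right endpoint $t'$ of the leaf, with the same $\bar\sigma$. Hence $\mathbb E\|z'(t)-z'(t')\|\le0.14\,\omega$. This is impossible, because every leaf is an $\omega/2$-jump. ■

**Theorem 3.1** *Let Assumption 2.1(a) and (b) hold, and let $0<\epsilon\le1$. The interval $[-A^2,A^2]$ splits into at most*

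$$\exp\big(CF\chi^3\log^4(A/\epsilon)\big)$$

*intervals on each of which $y'$ has oscillation at most $\epsilon$ outside a null set. If $H$ is affine in $(u,y)$, the same bound holds for the whole real line.*

*Proof* Put $\nu(u)=-H(u,y(u))/\chi$. The curve $(y,\nu)$ lies in the graph of $\mathcal N_Q$ and is $\Lambda$-Lipschitz with $\Lambda=3A^2$.

Consider an interval of length $\lambda\le1$. Let $J_0$ and $b_0$ be the derivatives of $H$ with respect to $y$ and $u$ at one point of the curve over this interval. By Taylor's formula, each difference quotient lies within $4A^3\lambda$ of the affine space

$$\{(v,-(J_0v+b_0)/\chi):v\text{ arbitrary}\}.$$

So does every point in the closed convex hull of the quotients. By (2), the form $\|p\|^2+2\chi q(p)$ is nonpositive on the direction space of this affine space. Thus (3) holds with $\tau=CA^7\lambda$.

After the change of parameter $t=\Lambda u$, the curve is $\tau$-admissible. Proposition 3.1 applies with accuracy $\epsilon/\Lambda$ once $\lambda\le(\epsilon/A)^C$. Covering $[-A^2,A^2]$ by intervals of this length proves the first assertion.

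For affine $H$ we have $\tau=0$ on every compact interval. The number of disjoint $\epsilon$-jumps is then bounded independently of the interval, which proves the second assertion. ■

## 4. Sample average approximation

Let $\xi^1,\dots,\xi^N$ be independent copies of $\xi$. The SAA problem is the game with costs

$$\vartheta_i^N(x)=\frac1N\sum_{n=1}^Nv_i(x,\xi^n).$$

We use three standard facts [1].

- The expected supremum of a centred empirical process is at most twice that of its version with independent random signs.
- The expected maximum of $n_0$ averages $N^{-1}\sum_n\varsigma_nc_n$, where the $\varsigma_n$ are independent uniform signs and $|c_n|\le1$, is at most $\sqrt{2\log n_0/N}$.
- If changing one observation changes a statistic by at most $2/N$, then each one-sided deviation of at least $t$ from its mean has probability at most $e^{-Nt^2/2}$.

### 4.1. *Nash stationary points*

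**Theorem 4.1** *Let Assumption 2.1 hold for the one-aggregate model (1), and let $0<\epsilon\le1$. If*

$$N\ge C\,\frac{Fm\chi^3}{\epsilon^2}\log^4\frac A\epsilon, \tag{8}$$

*then, with probability at least $1-Me^{-N\epsilon^2/8}$,*

$$\max_i\ \sup_{x\in X}\mathbb H\big(\partial_{x_i}\vartheta_i^N(x),\partial_{x_i}\vartheta_i(x)\big)<\epsilon. \tag{9}$$

*On this event, every Nash-C-stationary point $x^N$ of the SAA problem satisfies $\operatorname{res}(x^N)<\epsilon$.*

*Proof* Fix $i$, and let $\Delta$ be the Lipschitz constant of $\vartheta_i^N-\vartheta_i$ on $U$. It is a countable supremum of centred averages of difference quotients, so it is measurable. By Clarke's sum rule, $\Delta$ bounds the Hausdorff distance in (9). This reduction is also used in [17,19]. Symmetrization gives

$$\mathbb E\Delta\le2\,\mathbb E\ \operatorname*{ess\,sup}_{x\in U}\Big\|\frac1N\sum_{n=1}^N\varsigma_n\nabla v_i(x,\xi^n)\Big\|. \tag{10}$$

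Fix the sample and put $\epsilon'=\epsilon/(40A^5)$. For each scenario, Theorem 3.1 with accuracy $\epsilon'$ gives a partition into at most $n_0$ intervals, where $\log n_0\le CF\chi^3\log^4(A/\epsilon)$. The cut points define at most $Nn_0$ hyperplanes in $\mathbb R^m$. These produce at most $(Nn_0+1)^m$ open regions.

Intersect the regions with a partition of $U$ into at most $(5A/\epsilon')^m$ sets of diameter at most $\epsilon'$. The number $n_1$ of resulting cells satisfies

$$\log n_1\le Cm\big(F\chi^3\log^4(A/\epsilon)+\log N\big).$$

For each sampled scenario and almost every $x$,

$$\nabla v_i=\nabla_xf_i+\big(\nabla_yf_i^Ty'(a^Tx)\big)a,$$

where the last term is absent if $a=0$. By Assumption 2.1, this vector has essential oscillation at most $5A^5\epsilon'=\epsilon/8$ on each cell. Its norm is at most $1$.

Choose one point outside the exceptional null set in each cell that has such a point. Also choose a $1/2$-net of the unit sphere with at most $5^m$ elements. The maximal inequality applied to (10) gives

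$$\mathbb E\Delta\le\frac\epsilon4+4\sqrt{\frac{2\log(5^mn_1)}N}\le\frac\epsilon2.$$

The last step uses (8) and $m\le A$.

Changing one observation changes $\Delta$ by at most $2/N$. Hence $\operatorname{Prob}(\Delta\ge\epsilon)\le e^{-N\epsilon^2/8}$, and a union bound over the leaders proves (9). The final assertion follows from the definition of the residual. ■

**Remark 4.1** The conclusion concerns $\partial_{x_i}\mathbb E[v_i]$, rather than the larger set $\mathbb E[\partial_{x_i}v_i]$. It thus gives the stronger of the two stationarity notions compared in [19, Remark 4.1]. The proof also applies to limiting subdifferentials, which obey the same sum inclusion for Lipschitz functions.

### 4.2. *Lower bounds*

We construct examples from absolute value equations, using Minty's rotation of a monotone graph [11]. For $0<\rho<1$, call a function $\phi:\mathbb R\to\mathbb R$ *$\rho$-realizable* if

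$$\zeta=W|\zeta|+bu+\zeta_0,\qquad \phi(u)=c^T|\zeta|+du+\phi_0, \tag{11}$$

where the absolute value is componentwise and the coefficients satisfy

$$\rho^{-2}\|Wr+bu\|^2+(c^Tr+du)^2\le\|r\|^2+u^2\quad\text{for all }r,u. \tag{12}$$

Then $\|W\|\le\rho$, so the equation for $\zeta$ has a unique solution. Moreover, $\|b\|,\|c\|\le1$, and $\phi$ is $1$-Lipschitz.

Adding the inequalities (12) shows that compositions of $\rho$-realizable functions are $\rho$-realizable. So are the function $\rho|u|$ and the rescalings $\phi(Ru)/R$ for $R>0$.

The main construction is a function that reproduces an interval $2^\ell$ times while losing only $O(\ell^{-2})$ of its slope.

**Lemma 4.1** *For an integer $\ell\ge2$, put*

$$n=2^\ell,\qquad \rho^{-2}=1+\frac1{40\ell},\qquad \lambda=\sqrt{1-3\ell^{-2}}.$$

*For every $R>0$, there are $t_1,\dots,t_n>0$ with the following property. For any $o_1,\dots,o_n\in[-1,1]$, some $\rho$-realizable function satisfies*

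$$\phi(t_k+s)=o_k+\lambda s\qquad(|s|\le R,\ 1\le k\le n).$$

*The dimension of its realization depends only on $\ell$.*

*Proof* We prescribe $n$ segments of the solution and show that they fit a system satisfying (12). We work with vectors $(y,w,u,\phi)$ and set

$$\zeta=\sqrt\ell\,y-\frac w{4\sqrt\ell},\qquad r=\sqrt\ell\,y+\frac w{4\sqrt\ell}.$$

If $y,w\ge0$ and $y^Tw=0$, then $r=|\zeta|$. With $\Phi=y^Tw+u^2-\phi^2$, we have

$$\|r\|^2+u^2-\rho^{-2}\|\zeta\|^2-\phi^2=\Phi-\frac{\|\zeta\|^2}{40\ell}. \tag{13}$$

*Step 1: a subspace on which (13) is positive.* Put $\eta=\ell^{-2}$. For $\alpha\in\mathbb R^n$, write $\alpha(S)=\sum_{k\in S}\alpha_k$ and $\bar\alpha=\sum_k\alpha_k$, and similarly for $\beta\in\mathbb R^n$. Define a linear map $\Theta(\alpha,\beta)=(y,w,u,\phi)$ by $u=\bar\alpha+\bar\beta$, $\phi=\lambda\bar\beta$ and three types of coordinates.

(I) For each $k\le n$, put $y_k=-\alpha_k$ and $w_k=2\beta_k$.

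(II) For each $S\subset\{1,\dots,n\}$, put

$$y_S=2^{-n/2}\big(\alpha(S)+\eta\beta(S)\big),\qquad w_S=-8\cdot2^{-n/2}\beta(S^c).$$

(III) For each dyadic interval $D\subset\{1,\dots,n\}$ of size $2^{\ell-i}$, where $0\le i<\ell$, let $D^-$ and $D^+$ be its left and right halves. Put

$$y_D=-\ell^{-1/2}\alpha(D^-),\qquad w_D=\ell^{1/2}\Big(1-\frac i{2\ell}\Big)\alpha(D^+).$$

For $k\ne k'$, a quarter of all subsets contain $k$ and omit $k'$. Types (I) and (II) together therefore contribute

$$-2\bar\alpha\bar\beta-2\eta\bar\beta^2+2\eta\|\beta\|^2$$

to $y^Tw$. Let $E_i$ be the sum of $\alpha(D)^2$ over dyadic intervals of size $2^{\ell-i}$, so that $E_0=\bar\alpha^2$ and $E_\ell=\|\alpha\|^2$. Type (III) contributes

$$\frac12\sum_{i<\ell}\Big(1-\frac i{2\ell}\Big)(E_{i+1}-E_i).$$

Since $u^2-\phi^2=\bar\alpha^2+2\bar\alpha\bar\beta+3\eta\bar\beta^2$, summation by parts gives

$$\Phi=\frac12\bar\alpha^2+\frac14\|\alpha\|^2+\eta\bar\beta^2+2\eta\|\beta\|^2+\frac1{4\ell}\sum_{i=1}^\ell E_i.$$

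Next, use $2^{-n}\sum_S\alpha(S)^2=(\bar\alpha^2+\|\alpha\|^2)/4$ to obtain

$$\|y\|^2+\eta\|w\|^2
\le\frac12\bar\alpha^2+\frac32\|\alpha\|^2+17\eta\bar\beta^2+21\eta\|\beta\|^2+\frac1\ell\sum_{i=1}^\ell E_i
\le17\Phi.$$

Thus $\|\zeta\|^2\le34\ell\Phi$. The form (13), composed with $\Theta$, is therefore positive definite on $\mathbb R^{2n}$. It stays positive definite under small perturbations of $\Theta$.

*Step 2: complementary segments.* Let $t_k=Z^k$, where $Z\ge R$ is large. Let $O$ be the point with $y_k=t_k$ in type (I), $y_D=t_{\max D^-}$ in type (III), and all other entries zero. Let $e_k$ be the $k$th unit vector. Obtain $Y_k$ from $O+t_k\Theta(e_k,0)$ by three changes:

- set $w=8R$ in each coordinate of type (I) or (II) where $y=0$;
- set $y_D=0$ whenever $k\in D^+$;
- set $\phi=o_k$.

For $|s|\le R$, the point $Y_k+s\Theta(0,e_k)$ has $u=t_k+s$ and $\phi=o_k+\lambda s$. It also satisfies complementarity. Indeed, $y=0\le w$ in coordinate $k$ of type (I), in the coordinates $S\not\ni k$, and in the coordinates $D$ with $k\in D^+$. In all other coordinates, $w=0\le y$.

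If $k\in D^+$, then $t_{\max D^-}\le t_k/Z$. Hence

$$(Y_k-O)/t_k\longrightarrow\Theta(e_k,0)\qquad\text{as }Z\to\infty,$$

uniformly in the offsets $o_k$. For large $Z$, Step 1 shows that (13) is nonnegative on the span of all the vectors $Y_k-O$ and $\Theta(0,e_k)$.

On this span, $(r,u)\mapsto(\zeta/\rho,\phi)$ is therefore a well-defined linear map of norm at most $1$. Extend it by zero on the orthogonal complement of its domain. This gives coefficients satisfying (12). Choose $\zeta_0$ and $\phi_0$ so that the corresponding affine relation holds at $O$. All the prescribed segments then solve (11), and uniqueness completes the proof. ■

Composing $\ell^2$ such functions produces the cubic exponent.

**Lemma 4.2** *With $\ell$ and $\rho$ as above, there are $\rho$-realizable functions $\psi_1,\dots,\psi_{\ell^3}$ of a common dimension, and a number $\gamma\ge1/20$, with the following property. For every sign vector $\omega\in\{-1,1\}^{\ell^3}$, there is a point of $(0,1)$ near which each $\psi_k$ is affine with slope $\gamma\omega_k$.*

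*Proof* Put $L=\ell^2$ and $u_0=0$. For $i=1,\dots,L$, apply Lemma 4.1 to obtain points $t_{i,k}$, and define

$$u_i=t_{i,k_i}+u_{i-1}/\lambda,\qquad k_i\in\{1,\dots,2^\ell\}.$$

At step $i$ use the radius $R_i=2+\max|u_{i-1}|/\lambda$, where the maximum is over $k_1,\dots,k_{i-1}$.

For each pair $(i,l)$ with $1\le i\le L$ and $1\le l\le\ell$, choose functions $\phi_1,\dots,\phi_L$ from the lemma as follows. All offsets are zero, except at step $i$. There, $o_k=\pm1$ according to the $l$th binary digit of $k-1$. Then, for $|s|\le1$,

$$\phi_1\circ\dots\circ\phi_L(u_L+s)=\lambda^{i-1}o_{k_i}+\lambda^Ls.$$

Thus $\psi_{(i,l)}=\rho|\phi_1\circ\dots\circ\phi_L|$ has slope $\gamma o_{k_i}$ near $u_L$, where $\gamma=\rho\lambda^L\ge\rho/16\ge1/20$. The $\ell^3$ digits can be chosen independently. A common rescaling places all the points $u_L$ in $(0,1)$. ■

It remains to turn these equations into follower games.

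**Lemma 4.3** *Let $\|W\|\le\rho<1$, put $\Gamma=(1+\rho)/(1-\rho)$, and let $\zeta\in\mathbb R^K$ solve $\zeta=W|\zeta|+e$. There is an affine potential game with $K$ followers, $F=4$ and $\kappa=\Gamma^2$ whose equilibrium is $Y=\frac12(\zeta,|\zeta|)$. By adding unconstrained followers, the same $Y$ is obtained in an affine game with $\kappa=\Gamma$. In both games, $H$ depends affinely on $e$, with derivative of norm at most $\Gamma^2$.*

*Proof* Take $Q_j=\{(s,s'):s'\ge|s|\}$, and list the followers' first coordinates before their second coordinates. Put

$$\widehat W=\begin{pmatrix}0&W\\W^T&0\end{pmatrix},\qquad
H(Y)=\Gamma(I+\widehat W)^{-1}\big[(I-\widehat W)Y-(e,0)\big].$$

The Jacobian $J$ is symmetric with spectrum in $[1,\Gamma^2]$. The vector $\nu=\frac12(\zeta,-|\zeta|)$ belongs to $\mathcal N_Q(Y)$, and

$$(I-\widehat W)Y+(I+\widehat W)\nu=(\zeta-W|\zeta|,0)=(e,0).$$

Hence $H(Y)=-\Gamma\nu$, so $Y$ is the equilibrium.

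For the second game, put $D=(J-I)^{1/2}$ and add unconstrained variables $p$. Use the map

$$(Y,p)\mapsto\big(Y+Dp+H(0),\ p-DY\big).$$

Its Jacobian is the identity plus a skew-symmetric matrix, and has norm at most $\Gamma$. Eliminating $p$ recovers the first game. In both games the diagonal blocks are symmetric and positive definite, so each follower minimizes a strongly convex quadratic function. ■

**Theorem 4.2** *Let $0<\epsilon<1/160$. In each of the following settings there is a SEPEC with $m$ scalar leaders, affine $H$ and $f_i$, finitely many scenarios and $F=4$.*

*(i) One aggregate. Given $m\ge1$ and $\chi\ge324$, Assumption 2.1 holds with $A=8m\chi^2$. The example can be chosen with $\kappa=\chi$, or in the potential case with $\kappa=\chi^2$. Put $n=m\lfloor\chi/162\rfloor^3$.*

*(ii) Two aggregates. Given $m\ge2$ and $K\ge1$, the second stage is a potential game of $K$ followers. The bounds of Assumption 2.1 hold, now for $u\in\mathbb R^2$, with $\kappa=9$ and $A=72m$. Put $n=(m-1)K$.*

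*The example has the following property. If $N<n/(160\epsilon)^2$, then with probability at least $1-e^{-\min\{N,n\}/32}$ the SAA problem has a local Nash equilibrium $x^N$ with $\operatorname{res}(x^N)=\epsilon$. This point is at distance at least $1$ from every Nash-C-stationary point of the true problem.*

*Proof* Take $X=[-1,2]^m$ and $U=(-2,3)^m$. We first construct $n$ functions $\Psi_{lk}(x)$ with two properties.

- Each is $\sqrt2$-Lipschitz and is an affine function of $x$ and the equilibrium of an allowed second stage.
- For every sign array $(\omega_{lk})$, there is $\bar x\in(-1,1)^m$ with $\nabla_{x_1}\Psi_{lk}(\bar x)=\gamma\omega_{lk}$ for all $l,k$, where $\gamma\ge1/20$.

For (i), put $\ell=\lfloor\chi/162\rfloor$. With $\rho$ from Lemma 4.1, we have $\Gamma\le4(40\ell+1)\le\chi$. Use the functions of Lemma 4.2 to define

$$\Psi_{1k}(x)=\psi_k(x_1),\qquad \Psi_{lk}(x)=\psi_k(x_1+x_l)\quad(2\le l\le m).$$

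The $m$ arguments can be prescribed independently in $(0,1)$. Lemma 4.3 supplies the second stages, with the stated bounds.

For (ii), we use an iterated tent map, as in [15], and detect its small oscillations with a kink. This is related to the two-dimensional counterexample in [16]. For $2\le l\le m$, consider

$$\zeta_1=x_l,\qquad \zeta_{j+1}=\tfrac12|\zeta_j|-4^{-j}\quad(1\le j<K).$$

Each open half of $(-4^{1-j},4^{1-j})$ is mapped onto $(-4^{-j},4^{-j})$. Every sign pattern of $\zeta$ therefore occurs for some $x_l\in(-1,1)$. To define $\Psi_{lk}$, add $x_1$ to the right side of the equation for $\zeta_k$, and take $|\zeta_k|$. At $x_1=0$, its derivative in $x_1$ is the sign of $\zeta_k$. Lemma 4.3 applies with $\rho=1/2$ and $\Gamma=3$.

In either setting, let a scenario consist of a uniform label $(l,k)$ and an independent uniform sign $\varsigma$. Set

$$v_1(x,\xi)=\tfrac12\varsigma\Psi_{lk}(x)-\epsilon x_1,\qquad v_i=0\quad(i\ge2).$$

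These costs are $1$-Lipschitz, and $\vartheta_1(x)=-\epsilon x_1$. Thus every true stationary point has $x_1=2$, while $\operatorname{res}(x)=\epsilon$ whenever $x_1<2$.

Let $Z_{lk}$ be the sum of the sampled signs with label $(l,k)$, and put $S=N^{-1}\sum_{l,k}|Z_{lk}|$. With $\mu=N/n$, we have $\mathbb EZ_{lk}^2=\mu$ and $\mathbb EZ_{lk}^4\le\mu+3\mu^2$. Hölder's inequality gives $\mathbb E|Z_{lk}|\ge\mu/\sqrt{1+3\mu}$. Hence

$$\mathbb ES\ge s/2,\qquad s=\min\{1,\sqrt{n/N}\}.$$

Changing one observation changes $S$ by at most $2/N$. Therefore $S\ge s/4$ with probability at least $1-e^{-\min\{N,n\}/32}$.

On this event, choose $\bar x$ to match the signs of the $Z_{lk}$. Then

$$\nabla_{x_1}\vartheta_1^N(\bar x)=\tfrac12\gamma S-\epsilon\ge\frac s{160}-\epsilon>0.$$

Keep $\bar x_{-1}$ fixed and minimize $\vartheta_1^N$ over $[-1,\bar x_1]$. A minimizer $x_1^N$ satisfies $x_1^N<\bar x_1<1$, so it is a local minimizer on $X_1$. The other leaders have zero costs. Consequently, $(x_1^N,\bar x_{-1})$ is the required local Nash equilibrium. ■

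**Remark 4.2** The exponent 3 is also optimal in Theorem 3.1. Order the $2^{\ell^3}$ points of Lemma 4.2. Consecutive points have different sign vectors, so some $\psi_k'$ changes by at least $1/10$ on at least $(2^{\ell^3}-1)/\ell^3$ disjoint intervals. Since $\|c\|\le1$ in (11), the derivative of the equilibrium in Lemma 4.3 changes by at least $1/20$ on each of them. Here $\chi$ is of order $\ell$, and $A$ is of order $\ell^2$.

## 5. Concluding remarks

Under Assumption 2.1, with one aggregate and fixed $F\ge4$, the worst-case SAA sample size is of order $m\kappa^3/\epsilon^2$ up to logarithmic factors. In the potential case it is of order $m\kappa^{3/2}/\epsilon^2$. A second aggregate makes a dependence on the number of followers unavoidable, unless further assumptions are imposed. This gives a quantitative answer to the question of sample size raised by the conclusions of [19].

The results have several limits. The lower bounds concern the stationary points and local equilibria of SAA, and do not apply to every possible estimator. The examples attaining the cubic exponent use very many followers and widely separated scales, so particular market models may need far fewer scenarios. We have not optimized the absolute constants, the logarithmic factors or the dependence on $F$. Finally, Theorem 4.1 controls every SAA stationary point but does not assert that one exists.

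## References

[1] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*, Oxford University Press, Oxford, 2013.

[2] F.H. Clarke, *Optimization and Nonsmooth Analysis*, Wiley, New York, 1983.

[3] D. Davis and D. Drusvyatskiy, *Graphical convergence of subgradients in nonconvex optimization and learning*, Math. Oper. Res. 47 (2022), pp. 209–231.

[4] V. DeMiguel and H. Xu, *A stochastic multiple-leader Stackelberg model: Analysis, computation, and application*, Oper. Res. 57 (2009), pp. 1220–1235.

[5] F. Facchinei and J.-S. Pang, *Finite-Dimensional Variational Inequalities and Complementarity Problems*, Springer, New York, 2003.

[6] B. Gärtner, M. Jaggi, and C. Maria, *An exponential lower bound on the complexity of regularization paths*, J. Comput. Geom. 3 (2012), pp. 168–195.

[7] R. Grazzi, M. Pontil, and S. Salzo, *Nonsmooth implicit differentiation: Deterministic and stochastic convergence rates*, arXiv:2403.11687, 2024.

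[8] G.H. Hardy, J.E. Littlewood, and G. Pólya, *Inequalities*, 2nd ed., Cambridge University Press, Cambridge, 1952.

[9] X. Hu and D. Ralph, *Using EPECs to model bilevel games in restructured electricity markets with locational prices*, Oper. Res. 55 (2007), pp. 809–827.

[10] J. Mairal and B. Yu, *Complexity analysis of the Lasso regularization path*, Proceedings of the International Conference on Machine Learning, 2012.

[11] G.J. Minty, *Monotone (nonlinear) operators in Hilbert space*, Duke Math. J. 29 (1962), pp. 341–346.

[12] K.G. Murty, *Computational complexity of parametric linear programming*, Math. Program. 19 (1980), pp. 213–219.

[13] F. Ruan, *Subgradient selection convergence implies uniform subdifferential set convergence: And other tight convergences rates in stochastic convex composite minimization*, arXiv:2405.10289, 2024.

[14] A. Shapiro and H. Xu, *Uniform laws of large numbers for set-valued mappings and subdifferentials of random functions*, J. Math. Anal. Appl. 325 (2007), pp. 1390–1399.

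[15] M. Telgarsky, *Benefits of depth in neural networks*, Proceedings of the Conference on Learning Theory, 2016.

[16] L. Tian and J.O. Royset, *Failure of uniform laws of large numbers for subdifferentials and beyond*, arXiv:2511.16568, 2025.

[17] L. Tian and J.O. Royset, *Lipschitzian SLLNs for random functions*, arXiv:2607.20411, 2026.

[18] K.R. Varadarajan, *A divide-and-conquer algorithm for min-cost perfect matching in the plane*, Proceedings of the IEEE Symposium on Foundations of Computer Science, 1998.

[19] D. Zhang and H. Xu, *Two-stage stochastic equilibrium problems with equilibrium constraints: Modelling and numerical schemes*, Optimization, published online 2011, doi:10.1080/02331934.2011.632418.
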